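\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{assumption}{\normalfont \textbf{Assumption}}
\newtheorem{lemma}{\normalfont \textbf{Lemma}}
\newtheorem{theorem}{\normalfont \textbf{Theorem}}
\newtheorem{definition}{\normalfont \textbf{Definition}}
\newtheorem{remark}{\normalfont \textbf{Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\zero}{\mathbf{0}_n}
\newcommand{\Dbar}{\overline{\mathbf D}}

\title{Short Proofs of Eradication and Synchronous Bistability Criteria for an SIS Epidemic--Opinion Model with Higher-Order Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
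This paper gives short proofs of both theorems of Samadi, Caiza, Gracy, and Par\'e on a networked susceptible--infected--susceptible (SIS) model with signed opinions and higher-order interactions. One distance estimate replaces their two invariance arguments. Exponential eradication under their spectral-radius condition then follows from variation of constants. Their bistability theorem concerns synchronous states of a homogeneous network, with subcritical pairwise transmission and positive net growth at some infection level. In that setting, one scalar equation treats all three equilibria. Their assumption of exactly two simple roots turns out to be automatic. Their trace condition is necessary as well as sufficient for local exponential stability of the larger endemic equilibrium relative to the synchronous set.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Networked susceptible--infected--susceptible (SIS) models describe recurrent infection among interacting communities \cite{lajmanovich}. When groups as well as pairs transmit the infection, a stable healthy state can coexist with a stable endemic state. This was shown for a scalar model in \cite{iacopini} and for a multigroup model in \cite{cisneros}. In another direction, \cite{she} couples pairwise SIS spreading to cooperative and antagonistic opinions about the severity of the disease.

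Samadi, Caiza, Gracy, and Par\'e \cite{samadi} combine these mechanisms in the higher-order-interaction susceptible--infected--opinion--susceptible (HOI-SIOS) model. They obtain a global eradication criterion \cite[Theorem~1]{samadi} and a bistability criterion on a synchronous set \cite[Theorem~2]{samadi}. We know of no other proofs of these two results. Each has its own invariance lemma. The eradication proof builds a Lyapunov function from an inverse-positive matrix and applies a comparison lemma. Its closest predecessor, \cite[Theorem~5.1]{cisneros}, uses a Perron vector for an irreducible network without opinions. The bistability proof treats healthy and endemic Jacobians separately, and it classifies the endemic equilibria under an added hypothesis on the roots of a polynomial.

Our proofs use classical tools and no result of \cite{samadi}. Proving invariance through the distance to a set goes back to Bony and Redheffer \cite{bony,redheffer}. The linear bound on higher-order transmission comes from \cite{cisneros}, and bounding an epidemic by a matrix exponential is familiar from \cite{ganesh,higham}. Counting roots to exclude degenerate equilibria is also standard; see \cite{sontag} for a recent instance. We keep from \cite{samadi} the planar reduction and the use of linearization. The contributions are the following:
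\begin{enumerate}[label=(\roman*)]
\item We observe that the discontinuity of the opinion dynamics cancels when a state is compared with its projection onto the state domain or the synchronous plane. One estimate thus proves invariance of the domain and, for homogeneous networks, of the synchronous set. It covers solutions that meet the switching surfaces, where tangency alone is not enough.

\item We prove the eradication theorem under its original spectral condition, with no Lyapunov function, weight vector, inverse-positivity, or Perron--Frobenius theory.

\item We prove the bistability theorem, for homogeneous networks and relative to the synchronous set, from one scalar equation. We drop the added hypothesis on the roots and show that the trace condition cannot be dropped.
\end{enumerate}

\textit{Notation:}
We write $[n]=\{1,\ldots,n\}$, and $\zero$, $\one$, and $I_n$ for the zero vector, the all-ones vector, and the identity. Inequalities and the absolute value $|\cdot|$ act entrywise. The norm $\|\cdot\|$ is Euclidean, and $\rho$ is the spectral radius. Set $\sgn_m(r)=1$ for $r\ge0$ and $\sgn_m(r)=-1$ for $r<0$, and let $\Phi(o)=\diag(\sgn_m(o_1),\ldots,\sgn_m(o_n))$.

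\section{Model Formulation}\label{sec:model}

We recall the model of \cite{samadi}. Community $i\in[n]$ has an infected fraction $x_i$, an opinion $o_i$, and a shifted opinion $o_i'=o_i+0.5$. The admissible states $z=(x,o)$ form the box
\[
\Dbar\coloneqq[0,1]^n\times[-0.5,0.5]^n.
\]
The $n\times n$ matrices $A$ and $B_1,\ldots,B_n$ describe pairwise and higher-order contacts. The opinion graph has adjacency matrix $\bar A_u=[w_{ij}]$ and Laplacian $\bar L_u=\diag(\bar A_u\one)-\bar A_u$.

\subsection{Opinion-Dependent Rates}

At shifted opinion $\eta$, the recovery and transmission rates of community $i$ are
\begin{align*}
d_i(\eta)&\coloneqq(1-\eta)\gamma^{\min}+\eta\gamma_i,\\
\tilde\beta_{iq}(\eta)&\coloneqq(1-\eta)\beta_{iq}+\eta\beta_q^{\min},\quad q\in\{1,2\}.
\end{align*}

\begin{assumption}\label{ass:basic}
The matrices $A$, $B_1,\ldots,B_n$, and $\bar A_u$ are nonnegative. Also, $\gamma_i\ge\gamma^{\min}>0$ and $\beta_{iq}\ge\beta_q^{\min}\ge0$ for all $i\in[n]$ and $q\in\{1,2\}$.
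\end{assumption}

In \cite{samadi}, $\bar A_u$ is also symmetric, which we do not need.

\subsection{Coupled HOI-SIOS Dynamics}

The system $\dot z=f(z)$ is given by
\begin{subequations}\label{eq:model}
\begin{align}
\dot x_i&=-d_i(o_i')x_i+(1-x_i)\tilde\beta_{i1}(o_i')[Ax]_i\nonumber\\
&\quad+(1-x_i)\tilde\beta_{i2}(o_i')\,x^\top B_ix,\label{eq:x}\\
\dot o&=x-0.5\,\one-o-\Phi(o)\bar L_u|o|.\label{eq:o}
\end{align}
\end{subequations}
The coupling term $\Phi(o)\bar L_u|o|$ is written $\Phi(o)\bar L_u\Phi(o)o$ in \cite{samadi}. The two agree because $\Phi(o)o=|o|$. Every other term of $f$ is polynomial. An equilibrium is \emph{healthy} if $x=\zero$ and \emph{endemic} if every $x_i$ is positive.

\begin{remark}[Solution convention]
As in \cite{samadi}, a solution is a locally absolutely continuous function that satisfies \eqref{eq:model} at almost every time. Uniqueness is not assumed. Our estimates hold at every $t\ge0$ at which the solution is defined.
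\end{remark}

\subsection{Synchronous States}

The bistability theorem requires a homogeneous network.

\begin{assumption}\label{ass:hom}
There are constants $\bar\gamma,\bar\beta_1,\bar\beta_2,a,b$ such that $\gamma_i=\bar\gamma$, $\beta_{iq}=\bar\beta_q$, $[A\one]_i=a$, and $\one^\top B_i\one=b$ for all $i\in[n]$ and $q\in\{1,2\}$.
\end{assumption}

The rates then do not depend on $i$, and we write them as $d$ and $\tilde\beta_q$. Define the synchronous plane and the synchronous set by
\[
\mathcal P\coloneqq\{(\xi\one,(\eta-0.5)\one):\xi,\eta\in\R\},\quad
\mathcal S\coloneqq\mathcal P\cap\Dbar.
\]
On $\mathcal P$ we have $\bar L_u|o|=\zero$, $[Ax]_i=a\xi$, and $x^\top B_ix=b\xi^2$. Hence $f$ is tangent to $\mathcal P$, where it reads
\begin{equation}\label{eq:planar}
\dot\xi=F(\xi,\eta)\coloneqq\xi\,\psi(\xi,\eta),\qquad\dot\eta=\xi-\eta,
\end{equation}
with
\[
\psi(\xi,\eta)\coloneqq-d(\eta)+(1-\xi)\big(a\tilde\beta_1(\eta)+b\tilde\beta_2(\eta)\xi\big).
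\]

\subsection{Positive Invariance}

\begin{lemma}[Positive invariance]\label{lem:inv}
Under Assumption~\ref{ass:basic}, no solution of \eqref{eq:model} that starts in $\Dbar$ leaves it. If Assumption~\ref{ass:hom} also holds, the same is true of $\mathcal P$, and hence of $\mathcal S$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be $\Dbar$ or $\mathcal P$, and let $\bar z=(\bar x,\bar o)$ be the point of $\mathcal K$ nearest to $z$. For $\Dbar$, it is obtained by clipping each coordinate, so $\Phi(\bar o)=\Phi(o)$. For $\mathcal P$, we have $\bar L_u|\bar o|=\zero$. In both cases,
\[
\Phi(o)\bar L_u|o|-\Phi(\bar o)\bar L_u|\bar o|=\Phi(o)\bar L_u\big(|o|-|\bar o|\big),
\]
which has norm at most $\|\bar L_u\|\,\|o-\bar o\|$. The rest of $f$ is polynomial, so on each bounded set of states there is a $\kappa$ with
\begin{equation}\label{eq:lip}
\|f(z)-f(\bar z)\|\le\kappa\|z-\bar z\|.
\end{equation}
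Moreover,
\begin{equation}\label{eq:inward}
(z-\bar z)^\top f(\bar z)\le0.
\end{equation}
For $\mathcal P$, this is tangency. For $\Dbar$, it holds coordinatewise, because $f$ never points outward on a face of $\Dbar$: we have $\dot x_i\ge0$ where $x_i=0$, $\dot x_i\le0$ where $x_i=1$, and, where $|o_i|=0.5$,
\[
\sgn_m(o_i)\,\dot o_i\le|x_i-0.5|-0.5+\sum_jw_{ij}\big(|o_j|-0.5\big)\le0.
\]

The squared distance $v=\|z-\bar z\|^2$ to a box or a plane is continuously differentiable, with gradient $2(z-\bar z)$. Along a solution on a compact time interval, \eqref{eq:lip} and \eqref{eq:inward} therefore give
\[
\dot v=2(z-\bar z)^\top f(z)\le2\kappa v
\]
almost everywhere. Thus $e^{-2\kappa t}v$ is nonincreasing, and $v(0)=0$ forces $v\equiv0$.
\end{proof}

In particular, the solutions of \eqref{eq:model} that start in $\mathcal S$ correspond exactly to the solutions of the polynomial system \eqref{eq:planar} that start in $[0,1]^2$. These are unique and, being bounded, exist for all $t\ge0$.

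\begin{remark}[Switching surfaces]
In \cite[Lemma~3]{samadi}, preservation of synchrony is inferred from tangency. For a discontinuous field, this inference needs justification. For example, the field $\dot y=\sgn(y)$ with $\sgn(0)=0$ is tangent to $\{0\}$, yet $y(t)=t$ is a solution. Estimate~\eqref{eq:lip} supplies the justification.
\end{remark}

\section{Global Disease Eradication}\label{sec:eradication}

Let $\beta_q\coloneqq\diag(\beta_{1q},\ldots,\beta_{nq})$, let $C$ be the matrix whose $i$th row is $\one^\top B_i$, and set
\[
M\coloneqq(\beta_1A+\beta_2C)/\gamma^{\min}.
\]
The next statement is \cite[Theorem~1]{samadi} with an explicit range of decay rates.

\begin{theorem}[Global disease eradication]\label{thm:erad}
Suppose that Assumption~\ref{ass:basic} holds and $\rho(M)<1$. For each $0<\lambda<\gamma^{\min}(1-\rho(M))$, there is a $K>0$ such that every solution of \eqref{eq:model} starting in $\Dbar$ satisfies
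\[
\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|,\quad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $N\coloneqq\gamma^{\min}(M-I_n)$. By Lemma~\ref{lem:inv}, the solution stays in $\Dbar$, where $d_i(o_i')\ge\gamma^{\min}$, $0\le(1-x_i)\tilde\beta_{iq}(o_i')\le\beta_{iq}$, and $x^\top B_ix\le\one^\top B_ix$. Hence \eqref{eq:x} gives $\dot x\le Nx$ almost everywhere. Since $M\ge0$, the exponential series shows that $e^{tN}=e^{-\gamma^{\min}t}e^{\gamma^{\min}tM}\ge0$ for $t\ge0$. Therefore,
\[
x(t)-e^{tN}x(0)=\int_0^te^{(t-\tau)N}\big(\dot x(\tau)-Nx(\tau)\big)\,d\tau\le\zero.
\]
Thus $\zero\le x(t)\le e^{tN}x(0)$. The claim follows because every eigenvalue of $N$ has real part at most $-\gamma^{\min}(1-\rho(M))$.
\end{proof}

\section{Non-Healthy Equilibria and Bistability}\label{sec:bistability}

We now turn to the homogeneous setting. Define
\[
g(s)\coloneqq\psi(s,s),\qquad E(s)\coloneqq\big(s\one,(s-0.5)\one\big).
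\]

\begin{definition}[Relative stability]
An equilibrium in $\mathcal S$ is stable, or locally exponentially stable, \emph{relative to $\mathcal S$} if the usual definition holds with initial states restricted to $\mathcal S$. It is \emph{unstable relative to $\mathcal S$} if it is not stable relative to $\mathcal S$.
\end{definition}

We use the linearization principle in the following form \cite[Theorem~4.7 and Corollary~4.3]{khalil}. An equilibrium of a continuously differentiable autonomous system is locally exponentially stable if and only if all eigenvalues of its linearization have negative real part. It is unstable if some eigenvalue has positive real part.

\begin{theorem}[Bistability relative to the synchronous set]\label{thm:bi}
Let Assumptions~\ref{ass:basic} and~\ref{ass:hom} hold, let $a\bar\beta_1<\gamma^{\min}$, and let $g(\hat s)>0$ for some $\hat s\in(0,1)$. Then:
\begin{enumerate}[label=(\roman*)]
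\item $g$ has exactly two roots $s_-<s_+$ in $(0,1)$, both simple, and the endemic equilibria in $\mathcal S$ are exactly $E(s_-)$ and $E(s_+)$;
\item the healthy equilibrium $E(0)$ is locally exponentially stable relative to $\mathcal S$;
\item $E(s_-)$ is unstable relative to $\mathcal S$;
\item $E(s_+)$ is locally exponentially stable relative to $\mathcal S$ if and only if
\begin{equation}\label{eq:trace}
s_+\,\partial_\xi\psi(s_+,s_+)<1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:inv}, it suffices to study \eqref{eq:planar} on $[0,1]^2$. Since $\xi=\eta+\dot\eta$, that system is equivalent, by a linear change of coordinates, to
\begin{equation}\label{eq:scalar}
\ddot\eta+\dot\eta=F(\eta+\dot\eta,\eta).
\end{equation}
Its equilibria are the roots of $h(s)\coloneqq F(s,s)=s\,g(s)$.

We have $g(0)=a\bar\beta_1-\gamma^{\min}<0$, $g(\hat s)>0$, and $g(1)=-\bar\gamma<0$, so $g$ has roots $s_-\in(0,\hat s)$ and $s_+\in(\hat s,1)$. Its degree is at most three, and its cubic coefficient is $b(\bar\beta_2-\beta_2^{\min})\ge0$. If that coefficient is positive, $g$ has a third root in $(1,\infty)$. Either way, the roots found exhaust the degree, which proves~(i). The consecutive roots $0,s_-,s_+$ of $h$ are thus simple, so the slopes of $h$ there alternate in sign, starting from $h'(0)=g(0)$:
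\[
h'(0)<0,\qquad h'(s_-)>0,\qquad h'(s_+)<0.
\]

Linearizing \eqref{eq:scalar} at any root $s$ of $h$ gives
\[
\ddot u+c(s)\,\dot u-h'(s)\,u=0,\qquad c(s)\coloneqq1-\partial_\xi F(s,s).
\]
At $s_-$, the characteristic polynomial has a negative constant term, and hence a positive root. At $0$ and $s_+$, the constant term is positive, so both roots have negative real part exactly when $c(s)>0$. Finally,
\[
c(0)=1-g(0)>0,\qquad c(s_+)=1-s_+\,\partial_\xi\psi(s_+,s_+).
\]
The linearization principle now gives (ii)--(iv). Indeed, stability in the plane passes to $[0,1]^2$, and the planar and relative notions coincide at the interior points $(s_\pm,s_\pm)$.
\end{proof}

Theorem~\ref{thm:bi} contains \cite[Theorem~2]{samadi}. That result gives at least two endemic equilibria and statement~(ii). It gives (iii) and the stability in~(iv) when, in addition, $g$ is assumed to have exactly two simple roots in $(0,1)$ and the trace condition \eqref{eq:trace} holds. The value $s_+=0.5$, which lies on the switching surfaces, needs no special treatment because \eqref{eq:planar} is polynomial.

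\section{Example}\label{sec:example}

Unlike the hypothesis on the roots, condition \eqref{eq:trace} is not automatic. Take $a=0$, $b=1$, $\bar\gamma=\gamma^{\min}=18$, $\bar\beta_2=125$, and $\beta_2^{\min}=0$. Then
\[
\psi(\xi,\eta)=-18+125\,\xi(1-\xi)(1-\eta).
\]
Here $g(1/3)=14/27>0$ and $g(2/5)=0$, so Theorem~\ref{thm:bi} applies with $s_+=2/5$. However, $s_+\partial_\xi\psi(s_+,s_+)=6$, so $c(s_+)=-5$ and both endemic equilibria in $\mathcal S$ are unstable relative to $\mathcal S$.

\section{Conclusion}\label{sec:conclusion}

Both theorems of \cite{samadi} follow from one invariance estimate, combined with variation of constants for eradication and with one second-order equation for bistability. Under the hypotheses of Theorem~\ref{thm:bi}, the synchronous set contains exactly three equilibria, and \eqref{eq:trace} decides whether two of them are locally exponentially stable relative to that set. As in \cite{samadi}, stability of the endemic equilibria under perturbations that break synchrony is not addressed.

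\begin{thebibliography}{11}

\bibitem{lajmanovich}
A.~Lajmanovich and J.~A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol.~28, pp.~221--236, 1976.

\bibitem{iacopini}
I.~Iacopini, G.~Petri, A.~Barrat, and V.~Latora, ``Simplicial models of social contagion,'' \emph{Nature Commun.}, vol.~10, art.~2485, 2019.

\bibitem{cisneros}
P.~Cisneros-Velarde and F.~Bullo, ``Multi-group SIS epidemics with simplicial and higher-order interactions,'' arXiv:2005.11404, 2020.

\bibitem{she}
B.~She, J.~Liu, S.~Sundaram, and P.~E. Par\'e, ``On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics,'' arXiv:2102.12834, 2021.

\bibitem{samadi}
S.~Samadi, J.~I. Caiza, S.~Gracy, and P.~E. Par\'e, ``A networked SIS epidemic--opinion model with higher-order interactions,'' arXiv:2608.31032, 2026.

\bibitem{bony}
J.-M. Bony, ``Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es,'' \emph{Ann. Inst. Fourier}, vol.~19, no.~1, pp.~277--304, 1969.

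\bibitem{redheffer}
R.~M. Redheffer, ``The theorems of Bony and Brezis on flow-invariant sets,'' \emph{Amer. Math. Monthly}, vol.~79, pp.~740--747, 1972.

\bibitem{ganesh}
A.~Ganesh, L.~Massouli\'e, and D.~Towsley, ``The effect of network topology on the spread of epidemics,'' in \emph{Proc. IEEE INFOCOM}, 2005, pp.~1455--1466.

\bibitem{higham}
D.~J. Higham and H.-L. de~Kergorlay, ``Epidemics on hypergraphs: Spectral thresholds for extinction,'' arXiv:2103.07319, 2021.

\bibitem{sontag}
E.~D. Sontag, ``A note on bistability of a two-gene competitive system,'' arXiv:2609.27270, 2026.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
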